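# Bellman Closedness and Moments: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Rowland et al. (2019) that a finite set of expectation statistics is Bellman closed only if, together with the constants, it spans the same space as the first few moments. The key observation is that finitely many expectations must agree on two different distributions supported on a few integers. Bellman closedness preserves this agreement under every reward and discount factor. The result is a single scalar equation, which we solve with a union bound, an integration and a differentiation. The proof assumes only measurability, and uses neither translation-invariant spaces nor exponential polynomials. We also show that closedness at one non-zero discount factor is enough.

## 1. Introduction

Distributional reinforcement learning studies the law of an agent's discounted return. An algorithm can store only finitely many statistics of this law, so it matters which finite sets of statistics obey a Bellman equation of their own. Moments do (Sobel, 1982). Rowland et al. (2019, Theorem 4.3) named the property *Bellman closedness*, and showed that among statistics given by expectations, moments are essentially the only example. Their theorem underlies later work on risk-sensitive planning (Marthe et al., 2023), mean embeddings (Wenliang et al., 2024) and moment-based algorithms (Cho et al., 2025; Bringas Miranda et al., 2026).

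The original proof delegates its main step to Engert's (1970) classification of finite-dimensional translation-invariant spaces of measurable functions. In this paper we answer two questions:

(i) Can the theorem be proved directly, without classifying invariant spaces or assuming more regularity?

(ii) Does the direct proof extend to a fixed discount factor?

After fixing notation, we address (i) in Section 3 by following one linear relation through a Bellman update. In Section 4 we compare the argument with earlier ones and address (ii). Complete proofs are in Appendix A, and use only basic linear algebra, integration and calculus.

## 2. Background

We work with Markov decision processes (MDPs) having finite state and action spaces, real-valued random rewards, and a discount factor $\gamma\in[0,1)$. The state, action and reward at time $t$ are $X_t$, $A_t$ and $R_t$. For a policy $\pi$, let $\eta_\pi(x,a)$ be the law of the return $\sum_{t\ge0}\gamma^tR_t$ given $(X_0,A_0)=(x,a)$.

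### 2.1. Statistics

Fix measurable functions $h_1,\dots,h_K:\mathbb R\to\mathbb R$, put $h_0=1$, and let
$$s_k(\mu)=\mathbb E_{Z\sim\mu}[h_k(Z)],\qquad k=0,\dots,K.$$
These statistics are defined on the distributions under which every $h_k$ is integrable, and in particular on all finitely supported distributions. Write
$$V=\operatorname{span}\{h_0,\dots,h_K\},$$
and let $P_L$ be the space of real polynomials of degree at most $L$. Equality of functions always means equality at every point.

### 2.2. Bellman closedness

The following spells out Definition 4.1 of Rowland et al. (2019).

**Definition 2.1 (Bellman closedness).** The set $\{s_1,\dots,s_K\}$ is *Bellman closed* if $s_{1:K}(\eta_\pi(x,a))$ is determined by $\gamma$ and the law of
$$\big(R_0,\ s_{1:K}(\eta_\pi(X_1,A_1))\big)\quad\text{given }(X_0,A_0)=(x,a).$$
The same rule must serve for all MDPs and policies whose return distributions exist and have these statistics defined.

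The rule is not assumed to be linear, continuous or measurable.

## 3. The role of linear relations in Bellman closedness

We study a set of statistics through the distributions that it cannot tell apart.

### 3.1. Relations

**Definition 3.1 (Relations).** A *relation* is a finite list of real weights $c_i$ and real points $z_i$ such that
$$\sum_i c_i\,h(z_i)=0\qquad\text{for all }h\in V.$$

Since $V$ is finite-dimensional, any $1+\dim V$ points carry a relation whose weights are not all zero.

**Example 3.2 (The mean).** The distributions $\delta_1$ and $\frac12(\delta_0+\delta_2)$ have the same mean. For $V=P_1$, this is the relation $h(0)-2h(1)+h(2)=0$.

In general, the positive and negative weights of a relation describe two distributions with the same statistics. A Bellman equation must treat them alike, which gives our first lemma.

**Lemma 3.3.** *Suppose the statistics are Bellman closed and $(c_i,z_i)_i$ is a relation. Then $\sum_i c_i\,h(r+\gamma z_i)=0$ for all $h\in V$, $r\in\mathbb R$ and $\gamma\in(0,1)$.*

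### 3.2. From one relation to moments

In Example 3.2, the resulting equation is Jensen's equation, $h(r)-2h(r+\gamma)+h(r+2\gamma)=0$. Its measurable solutions are affine. The next lemma extends this fact to any number of points.

**Lemma 3.4.** *Let $n\ge1$, let $z_0,\dots,z_n$ be distinct reals, and let $c_0,\dots,c_n$ be reals, not all zero. If $h:\mathbb R\to\mathbb R$ is measurable and*
$$\sum_{i=0}^n c_i\,h(r+tz_i)=0\qquad\text{for all }r\in\mathbb R,\ t\in(0,1),\tag{1}$$
*then $h\in P_{n-1}$.*

With $n=\dim V$, the two lemmas place $V$ inside $P_{n-1}$, which has the same dimension. This proves the theorem of Rowland et al. (2019), which we state together with its converse.

**Theorem 3.5.** *The set $\{s_1,\dots,s_K\}$ is Bellman closed if and only if, for some $L\le K$,*
$$\operatorname{span}\{s_0,\dots,s_K\}=\operatorname{span}\big\{\mu\mapsto\mathbb E_{Z\sim\mu}[Z^l]\ :\ l=0,\dots,L\big\}.\tag{2}$$

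## 4. Analysing the argument

### 4.1. Comparison with earlier proofs

Rowland et al. (2019) first show that the update of the statistics is affine, so that $V$ is invariant under the substitutions $z\mapsto r+\gamma z$. They then apply Engert's theorem to obtain exponential polynomials with complex exponents. Finally, they use discounting to exclude the non-zero exponents. Our proof of Theorem 3.5 needs none of these three steps. It also works pointwise throughout, whereas Engert identifies functions that agree almost everywhere. The distinction matters because return distributions may have atoms.

Invariant spaces have also been studied outside reinforcement learning. Almira & Hu (2025) characterise polynomials by invariance under groups of affine maps, and Lee & Kondor (2026) classify the finite-dimensional affine-invariant spaces of continuous functions. These results concern continuous functions or Schwartz distributions. To use them here, one must still prove that $V$ is invariant and bridge the gap from measurability.

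The closest argument to ours is that of Almira & Hu (2025, Theorem 2.1 and Lemma 2.3), which extends Almira (2016). It also passes through an equation of the form (1), with $z_i=i$. It reaches that equation through conjugacy of translation operators, simultaneous triangularisation and the Cayley–Hamilton theorem, and solves it using theorems of Montel and Fréchet type. Here the equation comes from the linear dependence of $n+1$ vectors in dimension $n$.

Lemma 3.4 is classical in substance, and equations of this kind go back at least to Wilson (1918) and Kemperman (1957). Our proof of it combines three known devices:

- a measure argument for local boundedness, in the tradition of Steinhaus and Ostrowski (see Kurepa, 1961);
- smoothing a solution by integrating its equation (Kac, 1937);
- eliminating one term at a time, as in proofs of the Darmois–Skitovich theorem.

Comparing two MDPs with the same next-state statistics is how Rowland et al. (2019, Lemma 4.4) rule out quantiles. Our contribution is to observe that this comparison, applied to a single relation, gives the whole classification, including the bound $L\le K$.

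### 4.2. A single discount factor

The proof of Theorem 3.5 uses $\gamma$ as the variable $t$ in Equation (1), as Definition 2.1 permits. With one more step of linear algebra, the same two lemmas give a stronger statement.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$. If the condition in Definition 2.1 holds for the MDPs with this discount factor, then (2) holds for some $L\le K$.*

The value $\gamma=0$ must be excluded. In that case the return is $R_0$, so every set of statistics satisfies the condition.

## 5. Conclusion

We have derived the classification of Bellman closed expectation statistics from one pair of finitely supported distributions in a three-state MDP. The proof covers all measurable integrands and extends to a fixed discount factor. It relies on the statistics being linear in the distribution, and so does not classify non-linear Bellman closed statistics, such as the endpoints of the support (Cho et al., 2025).

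# Appendices

## A. Proofs

### A.1. Proofs of results from Section 3

**Lemma 3.3.** *Suppose the statistics are Bellman closed and $(c_i,z_i)_i$ is a relation. Then $\sum_i c_i\,h(r+\gamma z_i)=0$ for all $h\in V$, $r\in\mathbb R$ and $\gamma\in(0,1)$.*

*Proof.* We may assume that some $c_i$ is non-zero. Write $c_i^\pm=\max(\pm c_i,0)$. Since $1\in V$, we have $\sum_i c_i^+=\sum_i c_i^-$, and we rescale so that both sums equal $1$. Then $\mu^\pm=\sum_i c_i^\pm\delta_{z_i}$ are two probability distributions with the same statistics.

Consider the one-action chain $x_0\to x_1\to x_2$ with discount factor $\gamma$. The reward at $x_0$ is $r$, the reward at $x_1$ has law $\mu^+$ or $\mu^-$, and $x_2$ is absorbing with reward $0$. Started from $x_0$, the two versions have the same first reward and the same next-state statistics. By Bellman closedness, their return distributions $\sum_i c_i^\pm\delta_{r+\gamma z_i}$ have the same statistics. Subtracting gives the claim. ∎

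**Lemma 3.4.** *Let $n\ge1$, let $z_0,\dots,z_n$ be distinct, and let $c_0,\dots,c_n$ be not all zero. Then every measurable solution $h$ of (1) lies in $P_{n-1}$.*

*Proof.* Relabel so that $c_0\ne0$, and put $a_i=z_i-z_0\neq0$ and $b_i=-c_i/c_0$ for $i=1,\dots,n$. Replacing $r$ by $r-tz_0$ in (1) gives
$$h(r)=\sum_{i=1}^n b_i\,h(r+a_it)\qquad\text{for all }r\in\mathbb R,\ t\in(0,1).\tag{3}$$

*(i) $h$ is locally bounded.* Fix $B>0$, and let $\lambda$ be Lebesgue measure. The bounded measurable sets
$$E_M=\{y:\ |y|\le B+\max_i|a_i|,\ \ |h(y)|>M\}$$
decrease to $\emptyset$ as $M\to\infty$. We may therefore fix $M$ with $\sum_i\lambda(E_M)/|a_i|<1$. Let $|r|\le B$. For each $i$, the set of $t$ with $r+a_it\in E_M$ has measure $\lambda(E_M)/|a_i|$, so some $t\in(0,1)$ lies in none of these $n$ sets. Using this $t$ in (3) gives $|h(r)|\le M\sum_i|b_i|$.

*(ii) $h$ is smooth.* By (i), $H(y)=\int_0^y h(u)\,du$ is well defined and continuous. Integrating (3) over $t\in(0,1)$ gives
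$$h(r)=\sum_{i=1}^n\frac{b_i}{a_i}\big(H(r+a_i)-H(r)\big)\qquad\text{for all }r\in\mathbb R.$$
Hence $h$ is continuous. If $h\in C^m$, then $H\in C^{m+1}$, and the same identity gives $h\in C^{m+1}$. So $h\in C^\infty$.

*(iii) $h^{(n)}=0$.* The operators $D_i=\partial_r-a_i^{-1}\partial_t$ commute. Each $D_i$ annihilates $h(r+a_it)$, and acts as $\partial_r$ on functions of $r$ alone. Applying $D_1\cdots D_n$ to (3) therefore gives $h^{(n)}(r)=0$ for all $r$, so $h\in P_{n-1}$. ∎

**Theorem 3.5.** *The set $\{s_1,\dots,s_K\}$ is Bellman closed if and only if (2) holds for some $L\le K$.*

*Proof.* Condition (2) is equivalent to $V=P_L$: evaluate at Dirac distributions for one direction, and take expectations for the other.

Suppose the statistics are Bellman closed, and let $n=\dim V$, so that $1\le n\le K+1$. The $n+1$ linear functionals $h\mapsto h(i)$ on $V$, for $i=0,\dots,n$, are linearly dependent. This gives a relation with $z_i=i$ and weights not all zero. By Lemma 3.3, every $h\in V$ satisfies (1), and by Lemma 3.4, $V\subseteq P_{n-1}$. Both spaces have dimension $n$, so $V=P_L$ with $L=n-1\le K$.

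Conversely, suppose $V=P_L$. By the binomial theorem, there are polynomials $\alpha_{kj}$ such that $h_k(r+\gamma z)=\sum_{j=0}^K\alpha_{kj}(r,\gamma)\,h_j(z)$. The return equals $R_0+\gamma Z'$, where $Z'$ has conditional law $\eta_\pi(X_1,A_1)$ given $(R_0,X_1,A_1)$. Conditioning on this triple gives
$$s_k(\eta_\pi(x,a))=\mathbb E_\pi\Big[\sum_{j=0}^K\alpha_{kj}(R_0,\gamma)\,s_j(\eta_\pi(X_1,A_1))\ \Big|\ X_0=x,\ A_0=a\Big],$$
which is a rule of the kind required by Definition 2.1. ∎

### A.2. Proofs of results from Section 4

**Theorem 4.1.** *Fix $\gamma\in(0,1)$. If the condition in Definition 2.1 holds for the MDPs with this discount factor, then (2) holds for some $L\le K$.*

*Proof.* The proof of Lemma 3.3 compares two MDPs with the same discount factor, so its conclusion holds for the given $\gamma$.

Let $n=\dim V$. Point evaluations span the dual of $V$, since only the zero function vanishes at every point. Choose $y_1,\dots,y_n$ whose evaluations form a basis of the dual, and let $\ell_1,\dots,\ell_n\in V$ be the dual basis. For each $t\in\mathbb R$ we then have the relation
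$$h(t)-\sum_{j=1}^n\ell_j(t)\,h(y_j)=0\qquad\text{for all }h\in V.$$
Lemma 3.3 with $r=0$ gives $h(\gamma t)=\sum_j\ell_j(t)\,h(\gamma y_j)$. Thus $h\mapsto h(\gamma\,\cdot)$ is a linear map from $V$ to itself.

By the Cayley–Hamilton theorem, there are reals $c_0,\dots,c_n$ with $c_n=1$ such that $\sum_{i=0}^n c_i\,h(\gamma^it)=0$ for all $h\in V$ and $t\in\mathbb R$. For each $t$ this is again a relation, so Lemma 3.3 gives
$$\sum_{i=0}^n c_i\,h(r+\gamma^{i+1}t)=0\qquad\text{for all }h\in V\text{ and }r,t\in\mathbb R.$$
The points $z_i=\gamma^{i+1}$ are distinct, so Lemma 3.4 gives $V\subseteq P_{n-1}$. Comparing dimensions yields $V=P_{n-1}$, with $n-1\le K$. ∎
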